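# Frame Expansions with One Erasure: Optimality by Completing a Square

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector in $\mathbb R^N$ is encoded with a frame of $M>N$ unit vectors. White noise is added to the coefficients, one coefficient is lost, and the vector is estimated from the others by least squares. Goyal, Kovačević, and Kelner proved that the mean-squared error, averaged over the position of the loss, is smallest exactly for tight frames, and that tight frames also minimize the worst-case error. We derive this theorem from one sum-of-squares identity, which gives the lower bound, the case of equality, and the optimal decoders together. The proof needs no eigenvalues, no convexity argument, and no formula for updating a matrix inverse. It also applies to the loss of one packet, provided the frame vectors within each packet are orthonormal.

## 1. INTRODUCTION

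A redundant expansion protects a signal in two ways. It averages out the errors made in quantizing the coefficients, and it permits reconstruction when a coefficient fails to arrive. One might expect these purposes to call for different designs. The main theorem of Goyal, Kovačević, and Kelner [4, Theorem 4.4] says that for unit-norm frames, white noise, and a single loss, they do not: tight frames, which are best without erasures, remain best.

The difficulty is that a tight frame need not be best for any particular erasure.

**EXAMPLE 1.1** (from [4, Example 4.1]). Let the noise variance be $1$. Three unit vectors in the plane at mutual angles of $120^\circ$ form a tight frame. Its mean-squared error (MSE) per component is $4/3$, whichever coefficient is lost. The nontight frame $(1,0)$, $(0,1)$, $(1,1)/\sqrt2$ gives errors $2$, $2$, and $1$. It wins in the third case and loses on average.

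The proof in [4, Appendix A.8], credited there largely to J. Mazo, computes each error by the matrix inversion lemma and splits the average into two terms. One term is minimized by applying convexity to eigenvalues. The other, a sum of ratios of quadratic forms, requires an auxiliary inequality and a second use of convexity. Equality is then examined through eigenvectors.

That is the only earlier proof of the full statement known to us. The result was extended to filter banks in [3]. The familiar short argument for one erasure in [2, Proposition 3.4] answers a different question: it assumes tightness, keeps the decoder fixed, and concludes that the norms should be equal. The analysis of subspace erasures in [6] also assumes tightness and a fixed decoder.

Our approach is to leave the errors of a general frame uncomputed. A decoder satisfies two linear equations, and the lower bound uses nothing else about it. We write down matrices $T_k$ that are decoders when the frame is tight. We then show that, for every unit-norm frame, the average error of any decoders exceeds the optimum by a constant times their total squared distance from the $T_k$.

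Several ingredients are borrowed. Expanding a squared distance between estimators is the standard way to prove the Gauss–Markov theorem [7]. Decoders that ignore erased coefficients are the "dual frames compensating for erasures" studied in [1]. The trace constraint in (1) below is also used in [4]. The contribution here is the use of $T_k$ for nontight frames, and the resulting identity (8).

Section 2 introduces the frame, Section 3 the noise, and Section 4 the erasure, together with the theorem and its proof. The Appendix verifies the standard construction of tight frames and treats packets. No result from the references is assumed.

## 2. FRAMES AND PARITY CHECKS

Fix $M>N\ge1$. A *frame* is a spanning family $\Phi=\{\varphi_k\}_{k=1}^M$ in $\mathbb R^N$. All our frames are *uniform*, meaning that $\|\varphi_k\|=1$ for every $k$. Let $F$ be the $M\times N$ matrix with rows $\varphi_k^*$, where $*$ denotes the transpose. For matrices we use
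$$\langle X,Y\rangle=\operatorname{tr}(XY^*),\qquad \|X\|^2=\langle X,X\rangle .$$
Thus $\|F\|^2=M$. The frame is *tight* if $F^*F$ is a multiple of $I_N$. Taking traces shows that the multiple is then $M/N$.

Let $P$ be the orthogonal projection of $\mathbb R^M$ onto the range of $F$, and let $e_1,\dots,e_M$ be the standard basis. Put
$$p_k=e_k^*Pe_k,\qquad q_k=e_k-Pe_k .$$
Because $P$ is an orthogonal projection of rank $N$,
$$q_k^*F=0,\qquad \|q_k\|^2=q_k^*e_k=1-p_k,\qquad \sum_{k=1}^M p_k=N. \tag{1}$$
The first relation makes $q_k$ a parity check: it annihilates every noiseless coefficient vector. For a tight frame, $P=(N/M)FF^*$, so every $p_k$ equals $N/M$.

To know that our bounds are attained, we need the following well-known property of harmonic frames [4, 5].

**PROPERTY 2.1.** *For all $M>N\ge 1$ there is a uniform tight frame of $M$ vectors in $\mathbb R^N$. It can be chosen so that any $N$ of its vectors form a basis.*

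*Proof.* See Appendix A.1. ■

## 3. RECONSTRUCTION FROM NOISY COEFFICIENTS

### 3.1. Linear Decoders

As in [4], the quantized coefficients of $x\in\mathbb R^N$ are modeled by
$$\hat y=Fx+\eta,\qquad \mathbb E[\eta]=0,\qquad \mathbb E[\eta\eta^*]=\sigma^2I_M,\qquad \sigma>0. \tag{2}$$
Suppose the coefficients indexed by a set $E$ are lost. Call an $N\times M$ matrix $G$ a *decoder for $E$* if
$$GF=I_N\qquad\text{and}\qquad Ge_k=0\quad\text{for } k\in E. \tag{3}$$
The estimate $G\hat y$ uses only received coefficients. Its error is $G\eta$, so its MSE per component is
$$N^{-1}\,\mathbb E\|G\eta\|^2=N^{-1}\sigma^2\|G\|^2 .$$

Let $F_E$ be $F$ with the rows indexed by $E$ set to zero. If $F_E$ has rank $N$, least-squares reconstruction applies the pseudoinverse $F_E^\dagger=(F_E^*F_E)^{-1}F_E^*$.

**PROPERTY 3.1.** *A decoder for $E$ exists if and only if $F_E$ has rank $N$. In that case $F_E^\dagger$ is a decoder of least norm.*

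*Proof.* If $F_E$ has rank $N$, the columns of $F_E^\dagger$ indexed by $E$ vanish, so $F_E^\dagger F=F_E^\dagger F_E=I_N$. Conversely, any decoder has $GF_E=GF=I_N$. Hence $F_E$ has rank $N$ and $F_E^\dagger=G(F_EF_E^\dagger)$. The factor in parentheses is an orthogonal projection, so it lengthens no row of $G$. ■

The least-squares error, which is the quantity studied in [4], is therefore
$$\mathrm{MSE}_E=\frac{\sigma^2}{N}\,\|F_E^\dagger\|^2=\frac{\sigma^2}{N}\min\{\|G\|^2: G\text{ is a decoder for }E\}. \tag{4}$$
We set $\mathrm{MSE}_E=\infty$ when there is no decoder.

### 3.2. MSE without Erasures

The case $E=\emptyset$ is not needed later, but it displays the method. If $GF=I_N$, then $\langle G,F^*\rangle=N$, and so
$$\|G\|^2=\frac{N^2}{M}+\Big\|G-\frac NMF^*\Big\|^2 .$$
Thus $\mathrm{MSE}_\emptyset\ge N\sigma^2/M$. Equality holds exactly when $(N/M)F^*$ is a decoder, that is, when the frame is tight. This recovers [4, Theorem 3.1].

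## 4. ALLOWING AN ERASURE

### 4.1. Decoding a Tight Frame

Suppose coefficient $k$ of a tight frame is lost. We repair the decoder $(N/M)F^*$ by using the parity check $q_k$ to cancel its $k$th column:
$$T_k=\frac NM\,F^*-\frac{N}{M-N}\,\varphi_kq_k^* . \tag{5}$$
Indeed, $T_kF=(N/M)F^*F=I_N$, and $T_ke_k=0$ because $q_k^*e_k=(M-N)/M$. So for a tight frame, $T_k$ is a decoder for $\{k\}$.

### 4.2. Comparison with an Arbitrary Frame

Formula (5) defines a matrix whether or not the frame is tight. We use it in both cases.

**THEOREM 4.1** (Goyal, Kovačević, and Kelner). *Let $\Phi$ be a uniform frame of $M>N$ vectors in $\mathbb R^N$. With noise as in (2) and least-squares reconstruction,*
$$\max_k \mathrm{MSE}_{\{k\}}\ \ge\ \frac1M\sum_{k=1}^M\mathrm{MSE}_{\{k\}}\ \ge\ D,\qquad\text{where } D=\Big(1+\frac1{M-N}\Big)\frac{N\sigma^2}{M}.$$
*If the average equals $D$, then $\Phi$ is tight. If $\Phi$ is tight, then every $\mathrm{MSE}_{\{k\}}$ equals $D$. Hence, among uniform frames of this size, both the average and the maximum are minimized exactly by the tight frames.*

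*Proof.* Put $C=N^2+N^2/(M-N)$, so that $D=\sigma^2C/(MN)$. Let $G_k$ be any decoder for $\{k\}$, $k=1,\dots,M$. (If some $k$ has no decoder, the average is infinite and, by Subsection 4.1, the frame is not tight.)

The matrix $FG_k$ annihilates $e_k$ and fixes the range of $F$. Hence $FG_kq_k=-Pe_k$, whose $k$th entry reads $\varphi_k^*G_kq_k=-p_k$. Together with $\operatorname{tr}(G_kF)=N$, this gives
$$\langle G_k,T_k\rangle=\frac{N^2}{M}+\frac{N}{M-N}\,p_k . \tag{6}$$
The two terms of (5) are orthogonal because $q_k^*F=0$. Since $\|\varphi_k\|=1$, it follows that
$$\|T_k\|^2=\frac{N^2}{M}+\frac{N^2}{(M-N)^2}\,(1-p_k). \tag{7}$$
As $\sum_kp_k=N$, both (6) and (7) sum over $k$ to $C$. Expanding $\|G_k-T_k\|^2$ therefore yields
$$\boxed{\ \sum_{k=1}^M\|G_k\|^2=C+\sum_{k=1}^M\|G_k-T_k\|^2 .\ } \tag{8}$$

Take $G_k=F_{\{k\}}^\dagger$. By (4) and (8), the average MSE is at least $D$. Equality forces $G_k=T_k$. Then $I_N=T_kF=(N/M)F^*F$, so $\Phi$ is tight.

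Conversely, let $\Phi$ be tight. Each $T_k$ is a decoder, and (7) with $p_k=N/M$ gives $\|T_k\|^2=C/M$. By (4), every $\mathrm{MSE}_{\{k\}}$ is at most $D$. Their average is at least $D$, so all equal $D$. The last assertion follows because tight frames exist (Property 2.1). ■

In [4], attention is confined to frames that survive any $M-N$ erasures. By Property 2.1 this smaller class contains a tight frame, so the characterization of the minimizers holds within it as well.

**EXAMPLE 4.1.** For the nontight frame of Example 1.1, $C=8$ and $(p_1,p_2,p_3)=(3/4,\,3/4,\,1/2)$. The decoders have squared norms $4,4,2$. For instance,
$$G_3=\begin{bmatrix}1&0&0\\0&1&0\end{bmatrix},\qquad T_3=\frac16\begin{bmatrix}7&3&-\sqrt2\\3&7&-\sqrt2\end{bmatrix}.$$
Each $\|G_k-T_k\|^2$ equals $2/3$, and (8) reads $10=8+2$.

### 4.3. Loss of a Packet

Several coefficients may travel together and be lost together. Within a tight frame, the loss of $e\le N$ vectors does the least damage when they are orthogonal [4, Subsection 4.3]. For packets of this kind, our computation also compares tight frames with nontight ones.

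**THEOREM 4.2.** *In the setting of Theorem 4.1, let $E_1,\dots,E_L$ partition $\{1,\dots,M\}$, and suppose that each family $\{\varphi_k\}_{k\in E_\ell}$ is orthonormal. Then*
$$\frac1L\sum_{\ell=1}^L\mathrm{MSE}_{E_\ell}\ \ge\ \Big(1+\frac{M/L}{M-N}\Big)\frac{N\sigma^2}{M},$$
*with equality if and only if $\Phi$ is tight.*

*Proof.* See Appendix A.2. ■

For some prescribed packet sizes no such tight frame exists, and the bound is then not attained.

## 5. CONCLUDING COMMENTS

The optimality of tight frames with one erasure has the same explanation as their optimality with none: the excess error is a squared distance. The only addition is the parity-check term in (5). The frame enters (6) and (7) through the single number $p_k$, and it does so affinely. Averaging removes this dependence exactly, which is why no convexity argument is needed.

With $*$ read as the conjugate transpose, the proofs also hold in $\mathbb C^N$, since all the matrix inner products we evaluate are real. They do not cover arbitrary patterns of multiple erasures. Orthogonality within a packet is used both to evaluate the norm of the comparison matrix and to show that it is a decoder in the tight case.

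## APPENDIX

### A.1. Proof of Property 2.1

Define a complex $M\times N$ matrix by
$$H_{kn}=\frac1{\sqrt N}\exp\Big(\frac{2\pi i k}{M}\Big(n-\frac{N-1}2\Big)\Big),\qquad 1\le k\le M,\quad 0\le n\le N-1 .$$
Its rows have unit norm, and summing geometric series gives $H^*H=(M/N)I_N$. Up to nonzero row factors, any $N$ rows form a Vandermonde matrix with the distinct nodes $\exp(2\pi ik/M)$, so they are independent.

Columns $n$ and $N-1-n$ are conjugate, and the middle column is real when $N$ is odd. Replace each conjugate pair $h,\bar h$ by $(h+\bar h)/\sqrt2$ and $(h-\bar h)/(i\sqrt2)$. This produces a real matrix $F=HU$ with $U$ unitary. The row norms, the independence of any $N$ rows, and tightness are all preserved.

### A.2. Proof of Theorem 4.2

For each packet $E\in\{E_1,\dots,E_L\}$, put
$$T_E=\frac NM\,F^*-\frac N{M-N}\sum_{k\in E}\varphi_kq_k^* .$$
By (1), $T_EF=(N/M)F^*F$, so $T_E$ can be a decoder only if $\Phi$ is tight. If $\Phi$ is tight, then for $j,k\in E$,
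$$q_k^*e_j=\delta_{kj}-\frac NM\varphi_k^*\varphi_j=\frac{M-N}{M}\,\delta_{kj}.$$
Thus $T_Ee_j=0$ for $j\in E$, and $T_E$ is a decoder for $E$. In particular, if some packet has no decoder, then $\Phi$ is not tight and the inequality is strict.

Otherwise let $G_E$ be any decoder for $E$. It is also a decoder for $\{k\}$ whenever $k\in E$, so $\varphi_k^*G_Eq_k=-p_k$ as before. The terms of $T_E$ are mutually orthogonal, by (1) and orthonormality within the packet. Therefore
$$\langle G_E,T_E\rangle=\frac{N^2}M+\frac N{M-N}\sum_{k\in E}p_k,\qquad \|T_E\|^2=\frac{N^2}M+\frac{N^2}{(M-N)^2}\sum_{k\in E}(1-p_k).$$
Both expressions sum over the packets to $LN^2/M+N^2/(M-N)$. Hence
$$\sum_E\|G_E\|^2=\frac{LN^2}{M}+\frac{N^2}{M-N}+\sum_E\|G_E-T_E\|^2 .$$
Minimizing over the decoders and multiplying by $\sigma^2/(LN)$ gives the bound, by (4). Equality holds exactly when every $T_E$ is a decoder for $E$, that is, when $\Phi$ is tight.
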